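# Limit Sets and Convergence of Trajectories of Monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable semidefinite complementarity problem given by a maximal monotone set. We study its feasible and infeasible trajectories with a linear continuation as the parameter $t$ tends to zero, without assuming strict complementarity. First we determine all possible limit sets. They are exactly the continua in an explicit compact convex set of approximate analytic centers, and each of them occurs for a $C^\infty$ problem with the prescribed solution set. Then we prove that a trajectory converges to a single point if, for some integer $r\ge2$, the monotone set is a $C^r$ manifold near the solution set and the trajectory stays within $O(t^{1/r})$ of that set. This covers $C^2$ monotone maps with a local Lipschitz error bound and $C^\infty$ monotone maps with a local Hölder error bound. For even $r$, the class $C^r$ cannot be replaced by $C^{r-1,1}$.

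**Key words** Monotone Semidefinite Complementarity Problem, Trajectory, Limit Set, Analytic Center, Error Bound

## 1 Introduction.

Let $\mathcal S$ be the space of real symmetric block-diagonal matrices $X=\mathrm{diag}\{X^1,\dots,X^l\}$ with fixed block sizes. It carries the inner product $X\bullet Y=\mathrm{Tr}\,XY$ and the Frobenius norm. We write $\mathcal S_+$ and $\mathcal S_{++}$ for its positive semidefinite and positive definite cones, and $\mathbb I$ for an identity matrix. For $z=(X,Y)$ and $z'=(X',Y')$ in $\mathcal S^2=\mathcal S\times\mathcal S$, put
$$Q(z)=X\bullet Y,\qquad [z,z']=X\bullet Y'+X'\bullet Y .$$
Thus $Q(z+z')=Q(z)+[z,z']+Q(z')$.

A set $\mathcal F\subset\mathcal S^2$ is *monotone* if $Q(z-z')\ge0$ for all $z,z'\in\mathcal F$. Given a maximal monotone set $\mathcal F$, we consider the problem
$$\textbf{SDCP}\qquad\text{Find } z\in\mathcal F\cap\mathcal S_+^2\ \text{ such that }\ Q(z)=0. \tag{1}$$
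Its solution set is denoted by $\mathcal F^*$. Problem (1) includes the optimality conditions of convex semidefinite programs. When all blocks have size one, it is the monotone nonlinear complementarity problem.

For positive weights $a=(a^1,\dots,a^l)$, let
$$\mathcal C(a)=\{(X,Y)\in\mathcal S_{++}^2: X^qY^q=a^q\,\mathbb I\ \text{ for all } q\},\qquad \mathcal B_{++}=\mathcal S_{++}^2-\mathcal F .$$
We use the following known facts.

**Proposition 1.1** ([14]; [13, Section 1, Lemma 2.1 and Theorem 3.1]). *Let $\mathcal F$ be maximal monotone. Then $\mathcal F^*$ is closed and convex, and $\mathcal B_{++}$ is open and convex. For $a>0$ and $B\in\mathcal B_{++}$, the set $(\mathcal F+B)\cap\mathcal C(a)$ is a single point $c(a,B)$, which depends continuously on $(a,B)$.*

In this paper a *trajectory* is always one with a linear continuation,
$$z(t)=c(ta,tB)\qquad\text{for all sufficiently small } t>0 .$$
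For $B=O$ it is a weighted central path. For $B\neq O$ it is the path traced by infeasible-interior-point methods. Its *limit set* $\Omega$ is the set of its accumulation points as $t\to0$.

Shida and Shindoh [13] proved that a bounded trajectory accumulates only at solutions. They also proved that it converges to an analytic center of $\mathcal F^*$ when $\mathcal F$ is affine and some solution is *strictly complementary*, that is, satisfies $X+Y\succ O$. They remarked that a trajectory of a general problem may have several accumulation points. This leaves two questions. Which limit sets are possible? What forces convergence when strict complementarity fails?

The earlier results fall roughly into three groups.

The first assumes strict complementarity. It goes back to McLinden's work on maximal monotone problems over the orthant [10], and includes [13] and Okuno's study of nonlinear semidefinite programs [12].

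The second uses special structure in the data. Kojima, Mizuno and Noma [9] treated linear complementarity problems. Halická, de Klerk and Roos [7] proved convergence for linear semidefinite programs by curve selection, and showed that the limit need not be the analytic center; see [2] for rates. Analytic convex programs are treated in [6, 11], and variational inequalities under additional structural assumptions in [8].

The third consists of counterexamples. Gilbert, Gonzaga and Karas [5] constructed oscillating central paths with $C^\infty$ convex data, and Bolte and Pauwels [3] gave further smooth examples.

We prove the following for solvable problems.

- **All limit sets (Theorem 3.1).** The solution set, the weights and the residual determine a compact convex set $\mathcal A$. Every limit set is a continuum in $\mathcal A$, and every continuum in $\mathcal A$ is the limit set for a $C^\infty$ problem with that solution set. Consequently, the solution set alone guarantees convergence exactly when it is a point or contains a strictly complementary pair.
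- **Convergence (Theorem 4.1).** If $\mathcal F$ is a $C^r$ manifold near $\mathcal F^*$, with $r\ge2$, and $\mathrm{dist}(z(t),\mathcal F^*)=O(t^{1/r})$, then $z(t)$ converges. No analyticity, strict complementarity, uniqueness or Slater condition is needed.
- **Sharpness (Example 4.4).** For each even $r$, there is a $C^{r-1,1}$ problem on the three-dimensional orthant for which every trajectory approaches $\mathcal F^*$ at the rate $O(t^{1/r})$ and none converges.

We use the symbols
$$W=\mathrm{diag}\{a^1\mathbb I,\dots,a^l\mathbb I\},\qquad \nu=\mathrm{Tr}\,W,\qquad a_{\min}=\min_q a^q .$$
Note that $Q=t\nu$ on $\mathcal C(ta)$. A *continuum* is a nonempty compact connected set. We write $\mathrm{ri}$ and $\mathrm{aff}$ for the relative interior and the affine hull.

## 2 Trajectories.

Call $\Sigma\subset\mathcal S_+^2$ a *complementary set* if it is nonempty, closed and convex, and $Q=0$ on $\Sigma$. Every nonempty solution set is of this kind. Call $B\in\mathcal S^2$ *admissible* for $\Sigma$ if $[B,d]>0$ for every nonzero recession direction $d$ of $\Sigma$. Every $B\in\mathcal S_{++}^2$ is admissible, and every $B$ is admissible when $\Sigma$ is bounded.

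**Lemma 2.1.** *Suppose that $\mathcal F^*\ne\emptyset$. Then $tB\in\mathcal B_{++}$ for some $t>0$ if and only if $B$ is admissible for $\mathcal F^*$. In that case $z(t)$ exists for all small $t>0$ and is bounded as $t\to0$, and $\Omega$ is a continuum in $\mathcal F^*$.*

*Proof:* We first show that
$$d\in\mathcal S_+^2\ \text{ and }\ [d,w]\le0\ \ (w\in\mathcal F)\quad\Longrightarrow\quad d\text{ is a recession direction of }\mathcal F^*. \tag{2}$$
Let $v\in\mathcal F^*$ and $\lambda>0$. Then $[d,v]=0$, so for every $w\in\mathcal F$,
$$Q(v+\lambda d-w)=Q(v-w)-\lambda[d,w]+\lambda^2Q(d)\ge0 .$$
By maximality, $v+\lambda d\in\mathcal F$. Hence $0\ge[d,v+\lambda d]=2\lambda Q(d)$. Thus $Q(d)=0$ and $v+\lambda d\in\mathcal F^*$, which proves (2).

Suppose that $\{tB:t>0\}$ misses $\mathcal B_{++}$. By separation there is a $d\ne0$ such that
$$[d,p-w]\ge t[d,B]\qquad(p\in\mathcal S_{++}^2,\ w\in\mathcal F,\ t>0).$$
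Then $[d,B]\le0$, and $d$ satisfies the hypothesis of (2). So $B$ is not admissible.

Conversely, let $tB\in\mathcal B_{++}$. For $v\in\mathcal F^*$, monotonicity gives $Q(z(t)-tB-v)\ge0$, that is,
$$[z(t),v]+t[B,z(t)-v]\le t\nu+t^2Q(B). \tag{3}$$
Moving $v$ to infinity in a recession direction $d\ne0$ gives $t[B,d]\ge[z(t),d]>0$. So $B$ is admissible. Since $\mathcal F^*\neq\emptyset$, the origin lies in the closure of the open convex set $\mathcal B_{++}$. Hence $z(t')$ exists for all $0<t'\le t$.

By (3), $[B,z(t)]$ is bounded above as $t\to0$. Suppose that $\|z(t_k)\|\to\infty$ and $z(t_k)/\|z(t_k)\|\to d$ for some $t_k\to0$. Dividing $Q(z(t_k)-t_kB-w)\ge0$ by $\|z(t_k)\|$ gives $[d,w]\le0$ for all $w\in\mathcal F$. By (2), $d$ is a recession direction with $[B,d]\le0$, a contradiction.

The trajectory is therefore bounded and continuous, so $\Omega$ is a continuum. It lies in $\mathcal F^*$ because $\mathcal F$ is closed. ∎

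**Lemma 2.2.** *For $z=(X,Y)$ and $z'=(X',Y')$ in $\mathcal C(ta)$, put $\Delta(z,z')=-Q(z-z')/t$. Then:*

(i) *$X'\preceq(2+\Delta/a_{\min})X$ and $Y'\preceq(2+\Delta/a_{\min})Y$.*

(ii) *If $\|z\|,\|z'\|\le M$, then $\Delta\ge a_{\min}\|z-z'\|^2/(2M^2)$.*

*Proof:* Let $\lambda_i^q$ be the eigenvalues of the $q$-th block of $X^{-1}X'$. Since $Y=tWX^{-1}$ and $Y'=tWX'^{-1}$,
$$\Delta=\sum_qa^q\sum_i\Big(\lambda_i^q+\frac1{\lambda_i^q}-2\Big)=\big\|W^{1/2}X^{-1/2}(X-X')X'^{-1/2}\big\|^2 .$$
The same identities hold with $Y,Y'$ in place of $X,X'$. The first expression gives (i) and the second gives (ii). ∎

We now fix coordinates adapted to a complementary set $\Sigma$. The index partition is that of [13, Theorem 3.1].

Take $(\hat X,\hat Y)\in\mathrm{ri}\,\Sigma$. Since $\hat X\hat Y=O$, an orthogonal change of basis in each block makes both matrices diagonal. Let
$$J=\{i:\hat X_{ii}>0\},\qquad I=\{i:\hat Y_{ii}>0\},$$
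and let $K$ consist of the remaining indices. Every $(X,Y)\in\Sigma$ is dominated by a multiple of $(\hat X,\hat Y)$. Hence $X$ is supported on $J\times J$ and $Y$ on $I\times I$. The *defect* is
$$\delta=\sum_{i\in K}W_{ii}.$$
It vanishes exactly when $\Sigma$ contains a strictly complementary pair.

Given $z=(X,Y)\in\mathcal S^2$, exchange the entries of $X$ and $Y$ in the positions $I\times I$, $I\times K$ and $K\times I$. This produces
$$x=\begin{pmatrix}X_{JJ}&X_{JK}&X_{JI}\\X_{KJ}&X_{KK}&Y_{KI}\\X_{IJ}&Y_{IK}&Y_{II}\end{pmatrix},\qquad
y=\begin{pmatrix}Y_{JJ}&Y_{JK}&Y_{JI}\\Y_{KJ}&Y_{KK}&X_{KI}\\Y_{IJ}&X_{IK}&X_{II}\end{pmatrix}. \tag{4}$$
We write $z=(x;y)$, with a semicolon. The exchange is an isometry and $Q(z)=x\bullet y$. So maximal monotonicity means the same in both coordinate systems.

Let $\mathcal E\subset\mathcal S$ consist of the matrices supported on $(J\times J)\cup(I\times I)$. **We identify $u\in\mathcal E$ with the pair $(u;O)$.** Then $\Sigma\subset\mathcal E$. Let $\mathcal E_{++}$ consist of those $u\in\mathcal E$ that are positive definite on $J\cup I$. Inverses and determinants of such $u$ are taken on $J\cup I$. We have $\mathrm{ri}\,\Sigma\subset\mathcal E_{++}$.

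## 3 Limit Sets of Trajectories.

Fix a complementary set $\Sigma$, weights $a$ and an admissible $B$. Define $b\in\mathcal E$ by $b\bullet u=[B,u]$ for $u\in\mathcal E$. On $\mathcal E_{++}$ let
$$\varphi(u)=\sum_qa^q\log\det u^q-b\bullet u,\qquad\text{so that}\qquad \nabla\varphi(u)=Wu^{-1}-b .$$
This is the objective function in [13, Theorem 4.1]. Define the set of *approximate analytic centers* by
$$\mathcal A=\{u\in\Sigma\cap\mathcal E_{++}: g(u)\le\delta\},\qquad g(u)=\sup_{v\in\Sigma}\nabla\varphi(u)\bullet(v-u).$$

**Theorem 3.1.** *Let $\Sigma$ be a complementary set, let $a>0$, and let $B$ be admissible for $\Sigma$.*

(i) *For every maximal monotone $\mathcal F$ with $\mathcal F^*=\Sigma$, the limit set of $z(t)=c(ta,tB)$ is a continuum in $\mathcal A$.*

(ii) *For every continuum $\Omega\subset\mathcal A$, there is a maximal monotone $C^\infty$ manifold $\mathcal F$ with $\mathcal F^*=\Sigma$ for which this limit set is $\Omega$. In the coordinates (4), $\mathcal F$ is the graph of the gradient of a $C^\infty$ convex function $h:\mathcal S\to\mathbb R$.*

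Part (i) comes from the inequality used in [9] and [13, Theorem 4.1]. We only observe that it does not require $\mathcal F$ to be affine, and we keep the defect term. The substance is (ii), which says that monotonicity and smoothness impose no further restriction.

If $Y=O$ throughout $\Sigma$, no entries are exchanged in (4). The problem in (ii) is then the minimization of $h$ over $\mathcal S_+$. For example, take four scalar blocks, unit weights, $B=O$ and
$$\Sigma=\{(X,O):X\succeq O,\ X_1+X_2+X_3=3,\ X_4=0\}.$$
Then $\mathcal A$ is the triangle in $\Sigma$ on which $X_1,X_2,X_3\ge3/4$. So every planar continuum is similar to the limit set of the central path of a $C^\infty$ convex function on $\mathbb R^4_+$.

The proof needs some properties of $\mathcal A$.

**Lemma 3.2.** *The function $\varphi$ has a unique maximizer $u^*$ on $\Sigma\cap\mathcal E_{++}$. The function $g$ is convex on this set, $g(u^*)=0$, and $\mathcal A$ is compact and convex. Moreover, $\mathcal A=\{u^*\}$ if and only if $\delta=0$ or $\Sigma$ is a point.*

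*Proof:* Admissibility gives constants $c>0$ and $C$ with $b\bullet u\ge c\|u\|-C$ on $\Sigma$. So the strictly concave function $\varphi$ has compact superlevel sets on $\Sigma\cap\mathcal E_{++}$. It has a unique maximizer $u^*$, and $g(u^*)=0$.

For $v\in\Sigma$, the function
$$u\mapsto\nabla\varphi(u)\bullet(v-u)=Wu^{-1}\bullet v-(\nu-\delta)-b\bullet(v-u) \tag{5}$$
is convex, because $v\succeq O$. Hence $g$ is convex and lower semicontinuous.

Let $u\in\mathcal A$, and let $\lambda_i^q$ be the eigenvalues of the blocks of $(u^*)^{-1}u$ on $J\cup I$. Optimality of $u^*$ gives
$$\delta\ge\big(\nabla\varphi(u)-\nabla\varphi(u^*)\big)\bullet(u^*-u)=\sum_qa^q\sum_i\Big(\lambda_i^q+\frac1{\lambda_i^q}-2\Big).$$
Thus $\mathcal A$ lies in a compact subset of $\mathcal E_{++}$, and is itself compact. It equals $\{u^*\}$ if $\delta=0$.

Suppose that $\delta>0$ and $\Sigma$ is not a point. By convexity, it suffices to find $u\ne u^*$ in $\Sigma\cap\mathcal E_{++}$ with $g(u)<\infty$. If $\Sigma$ is bounded, any such $u$ will do. Otherwise let $d\neq O$ be a recession direction. For $0<\theta<1$, let $u_\theta$ maximize $\varphi(u)+\theta\, b\bullet u$ on $\Sigma\cap\mathcal E_{++}$. Then
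$$g(u_\theta)\le\theta\Big(b\bullet u_\theta-\inf_{v\in\Sigma}b\bullet v\Big)<\infty,\qquad Wu_\theta^{-1}\bullet d\le(1-\theta)\,b\bullet d .$$
Since $W(u^*)^{-1}\bullet d>0$, we have $u_\theta\ne u^*$ for $\theta$ near $1$. ∎

**Proof of Theorem 3.1:**

**Part (i).** Write $z(t)=(X,Y)$, and let $u_t\in\mathcal E_{++}$ have the blocks $X_{JJ}$ and $Y_{II}$. The Schur complement inequalities $(X^{-1})_{JJ}\succeq(X_{JJ})^{-1}$ and $(Y^{-1})_{II}\succeq(Y_{II})^{-1}$ give $[z(t),v]\ge tWu_t^{-1}\bullet v$ for $v\in\Sigma$. By (3),
$$Wu_t^{-1}\bullet v+[B,z(t)-v]\le\nu+tQ(B).$$
Taking $v\in\mathrm{ri}\,\Sigma$ shows that $u_t^{-1}$ is bounded. So every accumulation point $\bar u$ lies in $\mathcal E_{++}$ and satisfies
$$W\bar u^{-1}\bullet v-b\bullet(v-\bar u)\le\nu\qquad(v\in\Sigma).$$
By (5), $\bar u\in\mathcal A$. Lemma 2.1 completes the proof of (i).

**Part (ii).** Let $\eta:\mathbb R\to\mathbb R$ be the $C^\infty$ convex function that vanishes on $(-\infty,0]$ and satisfies $\eta'(s)=e^{-1/s}$ for $s>0$. All its derivatives of positive order are bounded.

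Let $\mathcal S_K\subset\mathcal S$ consist of the matrices supported on $K\times K$. Write the closed convex set $\Sigma+\mathcal S_K\subset\mathcal S$ as a countable intersection of half-spaces $e_j\bullet x\le\beta_j$ with $\|e_j\|=1$. Then
$$h_0(x)=\sum_j\frac{\eta(e_j\bullet x-\beta_j)}{2^j(1+|\beta_j|)}$$
is $C^\infty$, convex and nonnegative, and it vanishes exactly on $\Sigma+\mathcal S_K$. This is the standard construction of [1].

If $\delta=0$, take $h=h_0$. Step 3 below gives $\mathcal F^*=\Sigma$, and the assertion follows from (i) and Lemma 3.2.

Assume now that $\delta>0$. We shall make the variables indexed by $K$ act like one redundant inequality $\ell_\tau\ge0$ on $\Sigma$, with barrier weight $\delta$. This inequality changes slowly with the scale $\tau$.

*Step 1: a slow curve.* For each $k$, connectedness gives a finite chain in $\Omega$ that is $1/k$-dense in $\Omega$ and has steps of length at most $1/k$. Start each chain where the previous one ends, and join consecutive points by segments. The resulting polygon lies in $\mathcal A$. Since $\int_1^\infty d\tau/\tau=\infty$, it can be traversed by a curve $\gamma:[1,\infty)\to\mathcal A$ of speed at most $1/\tau$. The accumulation set of $\gamma$ is $\Omega$.

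Put
$$u(\tau)=\Big(1-\frac1\tau\Big)\gamma(\tau)+\frac1\tau u^*,\qquad p(\tau)=\nabla\varphi(u(\tau)),\qquad \ell_\tau(x)=1-\frac{p(\tau)\bullet(x-u(\tau))}\delta .$$
The curve $u(\tau)$ lies in $\mathcal A$, has speed $O(1/\tau)$, and has accumulation set $\Omega$. The function $p$ is bounded, and $g(u(\tau))\le(1-1/\tau)\delta$. Hence, for some constant $\Lambda$,
$$\ell_\tau(v)\ge\frac1\tau\quad(v\in\Sigma),\qquad |\ell_\tau(u(\sigma))-1|\le\frac{\Lambda|\sigma-\tau|}{\min\{\sigma,\tau\}}. \tag{6}$$

Choose $\tau_1\ge1$ such that $\Lambda/\tau\le1/(1+\log\tau)$ for all $\tau\ge\tau_1$. Then
$$\ell_\tau(u(\sigma))\ge e^{\tau-\sigma}\qquad(\tau_1\le\tau\le\sigma). \tag{7}$$
To see this, let $d=\sigma-\tau$. If $d\ge\log\tau$, use the first inequality in (6). Otherwise the second gives $\ell_\tau(u(\sigma))\ge1-d/(1+d)\ge e^{-d}$.

*Step 2: the function.* Let $\mathbb I_K$ and $W_K$ be the $K\times K$ parts of $\mathbb I$ and $W$, regarded as elements of $\mathcal S_K$. Define
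$$h(x)=h_0(x)+\int_{\tau_1}^\infty e^{-\tau^2}\,\eta\Big(e^\tau\,\frac{\mathbb I_K\bullet x}{\delta}-\ell_\tau(x)\Big)\,d\tau .$$
On bounded sets of $x$, the derivatives of order $k\ge0$ of the integrand are $O(e^{-\tau^2+(k+1)\tau})$. So $h$ is $C^\infty$, convex and nonnegative. The set
$$\mathcal F=\{(x;\nabla h(x)):x\in\mathcal S\}$$
is a maximal monotone $C^\infty$ manifold.

*Step 3: the solution set.* By (6), $h=0$ on $\Sigma$. Hence $\nabla h=O$ there, and $\Sigma\subset\mathcal F^*$.

Conversely, let $z=(x;\nabla h(x))\in\mathcal F^*$ and $v\in\Sigma$. By convexity,
$$h(x)\le\nabla h(x)\bullet(x-v)=Q(z-v)=-[z,v]\le0 .$$
Thus $h(x)=0$ and $\nabla h(x)=O$. It follows that $x=v'+X_{KK}$ with $v'\in\Sigma$ and $X_{KK}\succeq O$. If $X_{KK}\ne O$, the integrand in Step 2 is positive for large $\tau$, which contradicts $h(x)=0$. Hence $z\in\Sigma$.

*Step 4: the gradient along a test curve.* For $\sigma\ge\tau_1$, put
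$$x_\sigma=u(\sigma)+e^{-\sigma}W_K,\qquad \omega_\sigma(\tau)=e^{-\tau^2}\eta'\big(e^{\tau-\sigma}-\ell_\tau(u(\sigma))\big).$$
By (7), $\omega_\sigma(\tau)=0$ for $\tau_1\le\tau\le\sigma$. Since $\nabla h_0(x_\sigma)=O$,
$$\nabla h(x_\sigma)=\frac1\delta\int_\sigma^\infty\big(e^\tau\mathbb I_K+p(\tau)\big)\,\omega_\sigma(\tau)\,d\tau .$$
Define
$$t_\sigma=\frac1\delta\int_\sigma^\infty e^{\tau-\sigma}\omega_\sigma(\tau)\,d\tau .$$
This function of $\sigma$ is positive, continuous and $O(e^{-\sigma^2})$.

The weight $\omega_\sigma$ concentrates at $\tau=\sigma$. Indeed, fix $0<\alpha<1$. For large $\sigma$, (6) shows that the argument of $\eta'$ is at least $\alpha/2$ on $[\sigma+\alpha,\sigma+2\alpha]$. Therefore
$$\int_\sigma^\infty\omega_\sigma\,d\tau\ge\alpha\,\eta'(\alpha/2)\,e^{-\sigma^2-4\alpha\sigma-4},\qquad
\int_{\sigma+3\alpha}^\infty e^{\tau-\sigma}\omega_\sigma\,d\tau=O\big(e^{-\sigma^2-6\alpha\sigma}\big).$$
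The second integral is negligible compared with the first. On $[\sigma,\sigma+3\alpha]$ we have $e^{\tau-\sigma}=1+O(\alpha)$, and $p(\tau)=p(\sigma)+o(1)$ uniformly. Since $\alpha$ is arbitrary,
$$\nabla h(x_\sigma)=t_\sigma e^\sigma\mathbb I_K+t_\sigma\big(p(\sigma)+o(1)\big)\qquad(\sigma\to\infty). \tag{8}$$

*Step 5: comparison with the trajectory.* The pair
$$\zeta_\sigma=\big(x_\sigma;\ t_\sigma Wu(\sigma)^{-1}+t_\sigma e^\sigma\mathbb I_K\big)$$
lies in $\mathcal C(t_\sigma a)$, as one checks on $J$, $K$ and $I$ separately. Also $\zeta_\sigma-u(\sigma)\to O$. By (8), $\zeta_\sigma-t_\sigma B_\sigma\in\mathcal F$ for some $B_\sigma\to(O;b)$.

Monotonicity between this point and $z(t_\sigma)-t_\sigma B$ gives
$$\Delta(\zeta_\sigma,z(t_\sigma))\le[B-B_\sigma,\ \zeta_\sigma-z(t_\sigma)]+O(t_\sigma).$$
The difference $\zeta_\sigma-z(t_\sigma)$ is bounded, and its distance from $\mathcal E$ tends to zero by Lemma 2.1. The functional $[B-(O;b),\,\cdot\,]$ vanishes on $\mathcal E$. So the right-hand side tends to zero, and Lemma 2.2 (ii) yields
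$$z(t_\sigma)-u(\sigma)\to O .$$
Every small $t>0$ equals some $t_\sigma$, and any such $\sigma$ tends to infinity as $t\to0$. The limit set of $z(t)$ is therefore the accumulation set of $u(\sigma)$, which is $\Omega$. ∎

Theorem 3.1 and Lemma 3.2 give the following.

**Corollary 3.3.** *Let $\Sigma$, $a$ and $B$ be as in Theorem 3.1. The trajectory converges for every maximal monotone $\mathcal F$ with $\mathcal F^*=\Sigma$ if and only if $\Sigma$ is a point or contains a strictly complementary pair. In these cases the limit is $u^*$.* ∎

## 4 Convergence of Trajectories of Smooth Problems.

By Theorem 3.1, smoothness alone does not give convergence. We now show that it does once the trajectory approaches the solution set at a matching power rate.

**Theorem 4.1.** *Let $\mathcal F$ be maximal monotone with $\mathcal F^*\ne\emptyset$, let $z(t)=c(ta,tB)$ be a trajectory, and let $r\ge2$ be an integer. Suppose that $\mathcal F$ is a $C^r$ submanifold of $\mathcal S^2$ near every point of $\mathrm{ri}\,\mathcal F^*$, and that*
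$$\mathrm{dist}\big(z(t),\mathrm{aff}\,\mathcal F^*\big)=O(t^{1/r}). \tag{9}$$
*Then $z(t)$ converges to a single solution as $t\to0$.*

Condition (9) puts no bound on the motion parallel to the solution set. The arguments of [6, 7] control this motion by showing that the trajectory itself is semialgebraic or definable. That is not available for $C^r$ or $C^\infty$ data. We instead construct a semialgebraic curve near the midpoint of two supposed accumulation points, and compare it with the trajectory through monotonicity.

Before the proof, we give the consequence for problems defined by a map. Let $\Pi$ be the metric projection onto $\mathcal S_+$.

**Corollary 4.2.** *Let $f:\mathcal S\to\mathcal S$ be monotone and of class $C^r$, where $2\le r\le\infty$, and let $\mathcal F$ be its graph. Suppose that $\mathcal X^*=\{X:(X,f(X))\in\mathcal F^*\}$ is nonempty. Suppose also that near each point of $\mathcal X^*$ there is an error bound*
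$$\mathrm{dist}(X,\mathcal X^*)\le C\,\|X-\Pi(X-f(X))\|^\theta$$
*with $0<\theta\le1$ and $\theta\ge2/r$. Then every trajectory converges.*

*Proof:* Write $z(t)=(X,Y)$. These matrices commute, so $\|X-\Pi(X-Y)\|\le\sqrt{t\nu}$. Moreover $Y=f(X)+O(t)$. Cover the compact set of accumulation points of $X$ by finitely many neighborhoods on which an error bound holds, and let $\theta$ be their least exponent. Then $\mathrm{dist}(z(t),\mathcal F^*)=O(t^{\theta/2})$. Apply Theorem 4.1, using any integer at least $2/\theta$ if $r=\infty$. ∎

The case $\theta=1$ is the usual local error bound, and it needs only $C^2$ data. Real analytic maps satisfy the hypothesis with $r=\infty$ by the Łojasiewicz inequality.

For the rest of the proof, use the coordinates (4) for $\Sigma=\mathcal F^*$. The main work is in the next lemma. Its point is that one vector $p$ serves for all accumulation points.

**Lemma 4.3.** *Assume the hypotheses of Theorem 4.1. Let $u\in\mathrm{ri}\,\mathcal F^*$, $v_0\in\mathcal F^*$ and $\epsilon>0$. Let $M$ exceed $\|u\|$ and the norms of all points of $\Omega$. Then there is a $p\in\mathcal E$ such that $p\bullet(u-v_0)\le\nu$ and*
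$$\frac{a_{\min}}{2M^2}\|\bar u-u\|^2\le(p-b)\bullet(\bar u-u)+\epsilon\qquad\text{for every }\bar u\in\Omega. \tag{10}$$

*Proof:* Constants in this proof may depend on $u$ and $\epsilon$, but not on $t$.

Let $P$ be the orthogonal projection of $\mathcal S$ onto the linear space parallel to $\mathrm{aff}\,\mathcal F^*\subset\mathcal E$. Put $\rho=t^{1/r}$ and write $z(t)=(x(t);y(t))$. By (9), there is a $C_0>0$ such that, for small $t$,
$$\|(x(t)-u)-P(x(t)-u)\|\le C_0\rho,\qquad\|y(t)\|\le C_0\rho. \tag{11}$$
Let $\kappa=4\epsilon t/(C_0\rho)^2$. To each $\zeta=(\xi;\chi)\in\mathcal C(ta)$ attach
$$m=\kappa(\xi-u),\qquad w=\zeta-(O;m).$$
By (11),
$$-m\bullet(\xi-x(t))\le-\frac{\|m\|^2}\kappa+C_0\rho\|m\|+Pm\bullet(x(t)-u)\le\epsilon t+Pm\bullet(x(t)-u).$$
Expanding $Q$ therefore gives, for every $\zeta\in\mathcal C(ta)$,
$$\frac{Q(w-z(t)+tB)}t\le-\Delta(\zeta,z(t))+[B,\zeta-z(t)]+\frac{Pm}t\bullet(x(t)-u)+\epsilon+\|B\|\,\|m\|+tQ(B). \tag{12}$$

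*Step 1: a regularized problem.* The set
$$\mathcal F_t=\{(x;\,y+\kappa(x-u)):(x;y)\in\mathcal F\}$$
is maximal monotone, since it arises by adding a monotone affine map. The point $u$ solves the corresponding SDCP. If $\zeta=(\xi;\chi)$ is any solution of that problem, then
$$\kappa\|\xi-u\|^2\le Q(\zeta-u)=-[\zeta,u]\le0 .$$
So $\xi=u$. Then $\zeta\in\mathcal F^*\subset\mathcal E$, and hence $\zeta=u$.

The solution set for $\mathcal F_t$ is thus bounded. Lemma 2.1 with zero residual, together with Proposition 1.1, gives a point $\zeta_t\in\mathcal F_t\cap\mathcal C(ta)$. The point $w$ attached to $\zeta_t$ belongs to $\mathcal F$.

*Step 2: estimates.* We claim that, for some $C_1$ and all small $t$, the point $\zeta=\zeta_t$ satisfies
$$\|\zeta-u\|\le C_1\rho,\qquad\|Pm\|\le C_1t,\qquad m\bullet(u-v_0)\le t\nu. \tag{13}$$

For $v\in\mathcal F^*$, the inequality $Q(w-v)\ge0$ reads
$$[\zeta,v]+\kappa\|\xi-u\|^2+m\bullet(u-v)\le t\nu .$$
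The first two terms are nonnegative. Taking $v=v_0$ gives the third bound in (13). Letting $v$ range over a neighborhood of $u$ in $\mathrm{aff}\,\mathcal F^*$ gives the second.

For the first bound, take $v=u$ and write $\zeta=(X,Y)$ in the original coordinates. Since $u\in\mathcal E_{++}$ and $t\le\rho^2$, we obtain
$$\xi-u=O(\rho),\qquad m=O(t/\rho)=O(\rho),\qquad Y_{JJ}=O(t),\qquad X_{II}=O(t).$$
The blocks $X_{JJ}$, $X_{KK}$ and $Y_{II}$ belong to $\xi$, so they are bounded.

Put $\Delta=\Delta(\zeta,z(t))$. Lemma 2.2 (i) and the second bound in (11) give $Y_{KK}=O(\rho(1+\Delta))$. A positive semidefinite matrix has norm at most its trace, so $\|\zeta\|=O(1+\rho\Delta)$. The left-hand side of (12) is nonnegative, and therefore
$$\Delta=O(1+\|\zeta\|)=O(1+\rho\Delta).$$
Since $\rho\to0$, it follows that $\Delta=O(1)$. Thus $\zeta$ is bounded and $Y_{KK}=O(\rho)$.

By (4), every other entry of $\chi$ is an entry of $Y$ with an index in $J$, or an entry of $X$ with an index in $I$. Positive semidefiniteness makes these entries $O(\sqrt t)=O(\rho)$. This proves (13).

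*Step 3: a semialgebraic curve.* Near $u$, the manifold $\mathcal F$ is the graph of a $C^r$ map over its tangent space. Let $\mathcal V$ be the graph of the Taylor polynomial of degree $r$ of this map at $u$. Then $\mathcal V$ is semialgebraic, and
$$|\mathrm{dist}(w,\mathcal F)-\mathrm{dist}(w,\mathcal V)|=o(\|w-u\|^r)\qquad(w\to u). \tag{14}$$

Let $\Gamma_t$ be the set of all $\zeta\in\mathcal C(ta)$ satisfying (13). For small $t$ it is compact and contains $\zeta_t$. The set $\{(t,\zeta):\zeta\in\Gamma_t\}$ is semialgebraic.

We use two standard facts [4, Chapters 3 and 6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $t>0$ has a limit as $t\to0$.

By the first fact, we can choose $\zeta(t)\in\Gamma_t$, semialgebraic in $t$, that minimizes $\mathrm{dist}(w,\mathcal V)$ over $\Gamma_t$. Let $m(t)$ and $w(t)$ be attached to it. By the second fact,
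$$p=\lim_{t\to0}Pm(t)/t$$
exists. Since $P(u-v_0)=u-v_0$, (13) gives $p\bullet(u-v_0)\le\nu$.

Throughout $\Gamma_t$ we have $m=O(\rho)$ and $w-u=O(\rho)$. So the error in (14) is $o(\rho^r)=o(t)$ there. The point attached to $\zeta_t$ lies in $\mathcal F$, so minimality gives $\mathrm{dist}(w(t),\mathcal V)=o(t)$. A second use of (14) gives
$$\mathrm{dist}(w(t),\mathcal F)=o(t).$$

*Step 4: passage to the limit.* The points $w(t)$ and $z(t)$ are bounded, and $z(t)-tB\in\mathcal F$. Monotonicity now yields $Q(w(t)-z(t)+tB)\ge-o(t)$. By (12),
$$\Delta(\zeta(t),z(t))\le[B,\zeta(t)-z(t)]+p\bullet(x(t)-u)+\epsilon+o(1).$$
We have $\zeta(t)\to u$. Let $t\to0$ along a sequence with $z(t)\to\bar u$, and apply Lemma 2.2 (ii). This gives (10). ∎

**Proof of Theorem 4.1:** Let $\bar u_1,\bar u_2\in\Omega$, and let $\hat u\in\mathcal F^*$ be their midpoint. Fix $v_0\in\mathrm{ri}\,\mathcal F^*$. Fix $M$ larger than $\|v_0\|$ and the norms of all points of $\Omega$.

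For $0<\alpha<1$, the point $u=(1-\alpha)\hat u+\alpha v_0$ lies in $\mathrm{ri}\,\mathcal F^*$, and
$$\hat u-u=\alpha(\hat u-v_0)=\frac\alpha{1-\alpha}(u-v_0).$$
Apply Lemma 4.3 and add the inequalities (10) for $\bar u_1$ and $\bar u_2$. We obtain
$$\frac{a_{\min}}{4M^2}\|\bar u_1-\bar u_2\|^2\le2(p-b)\bullet(\hat u-u)+2\epsilon\le\frac{2\alpha\nu}{1-\alpha}+2\alpha\|b\|\,\|\hat u-v_0\|+2\epsilon .$$
Letting $\alpha$ and $\epsilon$ tend to zero gives $\bar u_1=\bar u_2$. The trajectory is bounded by Lemma 2.1, so it converges. ∎

The last example shows that the remainder $o(\cdot)$ in (14) cannot be weakened to $O(\cdot)$. Here $C^{r-1,1}$ means that the derivatives of order $r-1$ are locally Lipschitz.

**Example 4.4.** Let $r\ge2$ be even, and put $\beta=4(r-1)/(3r+1)^2$. On the strip $|\xi|<2$ in $\mathbb R^2$, define
$$f(\xi,s)=\big(\beta s^r(\xi-\sin\log|s|),\ s^{r-1}\big),\qquad f(\xi,0)=(0,0).$$
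This map is of class $C^{r-1,1}$. Its Jacobian is triangular, with diagonal entries $\beta s^r$ and $(r-1)s^{r-2}$. The remaining entry is at most $\beta(3r+1)|s|^{r-1}$ in absolute value. By the choice of $\beta$, the symmetric part of the Jacobian is positive semidefinite. So $f$ is monotone.

Let $T$ be a maximal monotone extension of $f$ to $\mathbb R^2$. Since $f$ is continuous, $T=f$ on the open strip. With three scalar blocks, let
$$\mathcal F=\Big\{(X,Y):X_1+X_2=2,\ \ (Y_1-Y_2,\,Y_3)\in T\big(\tfrac{X_1-X_2}2,\,X_3\big)\Big\}.$$
We have
$$Q=\tfrac{X_1+X_2}2(Y_1+Y_2)+\tfrac{X_1-X_2}2(Y_1-Y_2)+X_3Y_3 .$$
In these variables $\mathcal F$ is a product of two maximal monotone sets, so it is maximal monotone. Its solution set is the segment
$$\mathcal F^*=\{(X,O):X_1,X_2\ge0,\ X_1+X_2=2,\ X_3=0\},$$
and $\mathcal F$ is a $C^{r-1,1}$ manifold near this segment.

Take any $a>0$ and any $B=(B_X,B_Y)$. The trajectory exists by Lemma 2.1. By Theorem 3.1 (i), $X_1$ and $X_2$ stay away from zero, so $Y_1,Y_2=O(t)$.

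Put $s=X_3-t(B_X)_3$. Then $s\to0$, and
$$ta^3=X_3Y_3=(s+O(t))(s^{r-1}+O(t)).$$
Hence $s^r=ta^3(1+o(1))$, where $a^3$ is the third weight. Since also $X_1+X_2=2+O(t)$, it follows that $\mathrm{dist}(z(t),\mathcal F^*)=O(t^{1/r})$.

Dividing the equation for $Y_1-Y_2$ by $t$ gives
$$\frac{a^1}{X_1}-\frac{a^2}{X_2}=(B_Y)_1-(B_Y)_2+\beta a^3\Big(\frac{X_1-X_2}2-\sin\log|s|\Big)+o(1).$$
If the trajectory converged, so would $\sin\log|s|$. This is impossible, because $s$ is continuous and nonzero for small $t$, and tends to zero. Thus no trajectory of this problem converges. ∎

**Remark 4.5.** Smoothness enters the proof of Theorem 4.1 only through (14). The theorem therefore holds for any maximal monotone set that admits, at each point of $\mathrm{ri}\,\mathcal F^*$, a semialgebraic set $\mathcal V$ satisfying (14). We do not know whether the smoothness requirement is sharp for odd $r$.
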